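# The Worst-Case Rate of Concave Smoothing Methods for an Energy Harvesting Link With Circuit and Startup Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Iterative Smooth and Convex approximation Algorithm (ISCA) of Gregori, Payaró, and Palomar handles on/off circuit costs by smoothing step functions, and it is nearly optimal in their point to point experiments. This paper determines the best guarantee that tuning can give it on a single link. We consider methods that start from zero power, use concave smoothings with ISCA-type convex approximations and bounded proximal weights, and finish with an ideal reoptimization over all the slots they have used. For channel gains at most $G$, their asymptotic worst-case fraction of the optimal rate is shown to be exactly an explicit quotient $\eta(G)$ of two energy efficiencies. As $G$ grows, $\eta(G)$ tends to $(\beta+\alpha/K)/(\alpha+\beta+\gamma)$, where $\alpha,\beta,\gamma$ are the slot, subcarrier, and startup costs and $K$ is the number of subcarriers. This limit is about 27% for the circuit parameters of those experiments. The same constant is the exact ratio under independent Rayleigh fading, in the limit of long horizons followed by vanishing harvested power. Without reoptimization, the ISCA with a fixed schedule, converged inner loops, and no proximal term can lose a further factor of two at high gains. Two counterexamples to its published convergence theorem are also given.**

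***Index Terms*— Energy harvesting, circuit power, startup cost, step functions, successive convex approximation, approximation ratio.**

## I. Introduction

A transmitter that lives on harvested energy may spend as much on its circuits as it radiates. Some of this spending can be shared. The radio frequency chain is paid for once per slot, however many subcarriers are used, and the startup energy is paid once per burst, however long the burst lasts. A good power allocation therefore has to weigh the quality of each subchannel against the savings from using subchannels together.

Without circuit costs, the optimal offline allocation is directional waterfilling [2]. When the on-time is a continuous variable, a constant circuit power leads to bursts at the most energy efficient power [3]–[5]. For slotted time with costs per slot and per stream, an asymptotically optimal allocation was obtained in [6] by integer relaxation. Gregori, Payaró, and Palomar [1] included startup costs through products of step functions. Their algorithm, the ISCA, replaces each step by $1-e^{-x/\rho}$, applies successive convex approximation [7], and lets $\rho$ decrease. They report point to point rates close to the optimum, and they identify the smoothing function and the schedule for $\rho$ as design choices. This leaves open how much of the optimal rate the best choices can guarantee.

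The approach is related to graduated nonconvexity [8] and to concave surrogates for sparsity [9], [10]. The closest negative results that we know of concern sparse regression. Coordinate-separable penalties have bad local minima for suitable designs [11], concave-penalized problems are strongly NP-hard [12], and a particular smoothing schedule for reweighted least squares can fail [13]. For step functions with weights of both signs, the feasible set need not be closed, and smoothing has been observed to stall at poor solutions; see [14] and its references. These works give no approximation ratio for power allocation, and we know of none for the ISCA.

The contributions of this paper, all for a single link, are:

- Determining the exact asymptotic worst-case ratio $\eta(G)$ of a class of concave smoothing methods that contains the ISCA started from zero (Theorem 1). The smoothing may change at every iteration and may be chosen with knowledge of the channel. The upper bound holds on open sets of channels, and it extends to continuous path following with the exponential smoothing (Proposition 1).
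- Proving that independent Rayleigh fading attains the worst case $\eta(\infty)$ when the horizon tends to infinity and then the harvested power tends to zero (Theorem 2).
- Constructing high-gain channels on which the ISCA, with converged inner loops, no proximal term, and no reoptimization, obtains at most $\eta(\infty)/2+\varepsilon$ of the optimum. One such channel defeats all sufficiently slow schedules (Theorem 3).
- Showing that both parts of [1, Theorem 2] fail as stated, and that its claim on global solutions holds for all instances of our model exactly when $\gamma\le\alpha+\beta$ (Proposition 2).

Section II formulates the problem, and Section III defines the class of methods. Sections IV and V treat worst-case and Rayleigh channels. Section VI returns to the ISCA itself, and Section VII concludes.

**Notation:** Logarithms are natural, $[x]_+=\max\{x,0\}$, $\mathbf e_i$ is the $i$-th unit vector, and $\partial_i=\partial/\partial p_i$. The step function is $\mathcal H(0)=0$ and $\mathcal H(x)=1$ for $x>0$.

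## II. System Model and Problem Formulation

One link operates for $N$ slots of unit duration on $K$ subcarriers. Subchannel $i=(k,n)$ has noise-normalized gain $h_i\ge0$ and power $p_i\ge0$. We write $P_n=\sum_kp_{kn}$ and $P_0=P_{N+1}=0$. The rate is $R(\mathbf p)=\sum_i\log(1+h_ip_i)$. As in [1, eq. (5)], slot $n$ consumes

$$\mathcal C_n(\mathbf p)=P_n+\beta\sum_k\mathcal H(p_{kn})+\alpha\mathcal H(P_n)+\gamma\big(1-\mathcal H(P_{n-1})\big)\mathcal H(P_n),\tag{1}$$

where $\alpha>0$ and $\beta,\gamma\ge0$. Energy $E_n\ge0$ arrives at the start of slot $n$, and $E=\sum_nE_n$. An instance has a *single packet* if $E=E_1$. The battery is unlimited and peak power limits are inactive. The optimal rate is

$$R^\star=\sup\Big\{R(\mathbf p):\ \sum_{n\le\ell}\mathcal C_n(\mathbf p)\le\sum_{n\le\ell}E_n,\ \ \ell=1,\dots,N\Big\}.\tag{2}$$

Two constants govern the results:

$$c_0=\beta+\alpha/K,\qquad c_1=\alpha+\beta+\gamma .$$

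The first is the circuit cost per subchannel within a long burst that uses all subcarriers. The second is the circuit cost of a subchannel used in isolation. Define

$$F(h,c)=\max_{p>0}\frac{\log(1+hp)}{p+c},\qquad \eta(G)=\frac{F(G,c_1)}{F(G,c_0)}.\tag{3}$$

Here $F$ is the usual maximal energy efficiency [3], [5].

*Lemma 1: For $h,c>0$, the maximizer $p^*$ in (3) satisfies $F=h/(1+hp^*)$ and $p^*\le\sqrt{2c/F}$. The function $F$ is strictly increasing in $h$. The function $\eta$ is nonincreasing, and $\eta(\infty)=c_0/c_1$.*

*Proof:* Put $y=\log(1+hp^*)$. The first-order condition gives $F=he^{-y}$, $Fp^*=1-e^{-y}$, and $Fc=y-1+e^{-y}$. With $t=Fp^*$, we get $Fc=-\log(1-t)-t\ge t^2/2$, which bounds $p^*$.

Next, $hc=e^y(y-1)+1$, so $y$ increases with $hc$. By the envelope theorem, $\partial\log F/\partial\log h=(1-e^{-y})/y$. This is positive and decreases with $c$, which proves both monotonicity claims. Finally, $F\sim(\log h)/c$ as $h\to\infty$. ∎

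## III. Smooth and Convex Approximations

### A. A Class of Smoothing Methods

A *kernel* is a concave, nondecreasing, continuously differentiable function $\psi:\mathbb R_+\to[0,1]$ with $\psi(0)=0$ and $\sigma:=\psi'(0)>0$. Its tangent at $y$ is

$$T_y(x)=\psi(y)+\psi'(y)(x-y)\ge\psi(x).$$

The ISCA uses the *exponential kernel* $\psi(x)=1-e^{-x/\rho}$, for which $\sigma=1/\rho$. The *smoothed problem* is (2) with $\mathcal H$ replaced by $\psi$.

An *admissible majorant* of the startup term at $(x_0,y_0)$ is a sum $u(x)+v(y)$ of convex, continuously differentiable functions such that:

- **(A1)** $u(x)+v(y)\ge(1-\psi(x))\psi(y)$, with equal values and gradients at $(x_0,y_0)$;
- **(A2)** $u'(x)\le\sigma T_{x_0}(x)$ and $v'(y)\le\sigma(1+T_{y_0}(y))$.

The ISCA expands the product into exponentials and linearizes the concave terms, which gives

$$T_{y_0}(y)+T_{x_0+y_0}(x+y)-\psi(x)-\psi(y).\tag{4}$$

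This majorant is admissible because $\psi'=\sigma(1-\psi)$ for the exponential kernel. Every other kernel also has one. Let $D_y(x)=\frac12[\psi(y)-\psi(x)]_+^2+\frac12[T_y(x)-\psi(y)]_+^2$. This function is convex and satisfies $D_y(x)\ge\frac12(\psi(x)-\psi(y))^2$ and $D_y'\le\sigma T_y$. Hence

$$(1-\psi(x_0))T_{y_0}(y)-\psi(y_0)\big(\psi(x)-\psi(x_0)\big)+D_{x_0}(x)+D_{y_0}(y)$$

is admissible.

Given a *base point* $\mathbf q$ with slot totals $Q_n$, choose admissible majorants $u_n+v_n$ at $(Q_{n-1},Q_n)$ and set

$$\breve{\mathcal C}_n(\mathbf p)=P_n+\beta\sum_kT_{q_{kn}}(p_{kn})+\alpha T_{Q_n}(P_n)+\gamma\big(u_n(P_{n-1})+v_n(P_n)\big).$$

Fix a constant $\bar b\ge0$. A *subproblem* is the following convex program, with $0\le b\le\bar b$:

$$\max_{\mathbf p\succeq\mathbf 0}\ R(\mathbf p)-\frac b2\|\mathbf p-\mathbf q\|^2\quad\text{s.t.}\quad W_\ell(\mathbf p):=\sum_{n\le\ell}\breve{\mathcal C}_n(\mathbf p)\le\sum_{n\le\ell}E_n\quad\forall\ell.\tag{5}$$

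All the per-slot consumptions are nonnegative. It is therefore equivalent to impose the constraints only at the ends of epochs, as [1] does.

*Definition 1:* A *run* is a finite sequence of subproblem solutions in which each base point vanishes on the slots where all earlier solutions vanish. In particular, the first base point is $\mathbf 0$. The kernel, majorants, weight $b$, and base point are otherwise arbitrary at every step. A slot is *explored* if some solution in the run gives it positive power. We denote by $R^{\rm sm}$ the supremum of $R(\mathbf p)$ over all runs and all $\mathbf p$ that are feasible in (2) and vanish on the unexplored slots.

The definition is in the spirit of the zero-respecting algorithms used in oracle lower bounds [15]. Damped updates, scaled warm starts, and limits all preserve zeros. Thus any execution of the ISCA from $\mathbf 0$ with such warm starts yields a run, obtained by keeping the subproblems that explore a new slot. Consequently, $R^{\rm sm}$ bounds its feasible outputs under every schedule, step size, and stopping rule.

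### B. Which Slots Can Be Explored

A smoothing method prices an idle subchannel between idle slots as if it had to pay $c_1$ on its own. While a better subchannel remains almost unused, the method has no reason to try the idle one. The next lemma quantifies this. Let $\kappa=c_1/(\alpha+\beta)$.

*Lemma 2: Let $g,\delta>0$ satisfy*

$$\theta:=\frac{g-(g^2+\bar b)\delta}{1+2\delta/\alpha}>0.\tag{6}$$

*Let $M_r$ be the number of slots in $[r,N]$ that contain a gain of at least $g$. Let $n$ be a slot such that*

$$M_r>0\quad\text{and}\quad\sum_{m=r}^NE_m\le\delta M_r\qquad\text{for all }r\le n.\tag{7}$$

*Then every solution $\hat{\mathbf p}$ of (5) has the following properties.*

*(a) Suppose that $i$ lies in slot $n$, $\hat p_i>0$, and $\partial_iW_\ell(\hat{\mathbf p})\ge\chi(1+\sigma c_1)$ for some $\chi>0$ and all $\ell\ge n$. Then*

$$\frac{h_i}{1+h_i\hat p_i}-b(\hat p_i-q_i)\ge\chi\theta .$$

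*(b) Suppose that $Q_n=0$. Then $\hat P_n=0$ if $Q_{n-1}=Q_{n+1}=0$ and $\max_kh_{kn}<\theta$. Also, $\hat P_n=0$ if $Q_{n-1}Q_{n+1}=0$ and $\max_kh_{kn}<\theta/\kappa$.*

*Proof:* See Appendix A. ∎

The threshold $\theta$ does not depend on the kernel. This allows one channel to defeat all tunings at once.

## IV. The Exact Worst-Case Ratio

*Theorem 1: Fix $K,\alpha,\beta,\gamma,\bar b$, and $G>0$.*

*(a) For every $\varepsilon>0$, there are single-packet instances with gains at most $G$, arbitrarily large $N$, and $R^\star=\Omega(N)$, for which*

$$R^{\rm sm}\le(\eta(G)+\varepsilon)R^\star .$$

*For each such $N$, the inequality holds on a nonempty open set of gains.*

*(b) For every instance with gains at most $G$ and any harvesting profile,*

$$R^{\rm sm}\ge\eta(G)R^\star-\Delta(G),\qquad\Delta(G)=c_1F(G,c_1)+\sqrt{8c_1F(G,c_1)}.$$

*Proof:* See Appendix B. ∎

Since $\Delta(G)$ is independent of the horizon and of the harvest, $\eta(G)$ is the exact asymptotic worst-case ratio. The run used in (b) has a single step, followed by a convex program and a rounding pass. Further smoothing iterations therefore cannot improve the worst case. Table I evaluates the ratio for the circuit parameters of [1, Sec. VI].

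**TABLE I.** $\eta(G)$ for $K=2$, $\alpha=0.15$ W, and $\beta=0.01$ W

| $G$ (W$^{-1}$) | 1 | 10 | 100 | 1000 | $\infty$ |
|---|---|---|---|---|---|
| $\gamma=0$ | 0.89 | 0.78 | 0.69 | 0.63 | 0.53 |
| $\gamma=0.15$ W | 0.76 | 0.58 | 0.45 | 0.38 | 0.27 |

The instances in (a) begin with a *burst* of $B$ slots in which every subchannel is good. Many isolated subchannels with slightly larger gains follow. The bound in (a) holds for every feasible allocation that leaves the burst idle. The next result shows that following the Karush–Kuhn–Tucker (KKT) points with another solver does not reach the burst either.

*Proposition 1: For the instances of Theorem 1(a) and the exponential kernel, there is $\zeta>0$ such that, for every $\rho>0$, every KKT point of the smoothed problem satisfies*

$$\max_{n\le B+1}P_n/\rho\notin(0,\zeta].$$

*Hence the burst is idle at every KKT point with $\rho\ge E/\zeta$. It stays idle along every continuous curve of pairs $(\rho,\mathbf p)$, with $\mathbf p$ a KKT point for $\rho$, that starts in this range.*

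*Proof:* See Appendix C. ∎

## V. Rayleigh Fading

The loss also occurs on channels that were not designed to produce it.

*Theorem 2: Let the gains be independent exponential random variables of unit mean. Let $(E_n)_{n\ge1}$ be a deterministic sequence with $\frac1\ell\sum_{n\le\ell}E_n\to w>0$. For every $\varepsilon>0$ there is $w_0>0$, depending only on $\varepsilon,K,\alpha,\beta,\gamma,\bar b$, such that for $w<w_0$, almost surely,*

$$\frac{c_0}{c_1}\le\liminf_{N\to\infty}\frac{R^{\rm sm}}{R^\star}\le\limsup_{N\to\infty}\frac{R^{\rm sm}}{R^\star}\le\frac{c_0}{c_1}+\varepsilon .$$

*Proof:* See Appendix D. ∎

*Remark 1:* Both rates per slot are of order $w\log\log(1/w)$, and the proof requires extremely small $w$. Theorem 2 rules out a better guarantee that is uniform in $w$. It does not predict the loss at moderate $w$, and it is consistent with the experiments of [1].

## VI. The ISCA Without Reoptimization

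### A. A Further Factor of Two

By the *standard ISCA* we mean the following idealized form of the configuration in [1, Secs. IV and VI]. It uses the exponential kernel, the majorant (4), $b=0$, the initial point $\mathbf 0$, and a schedule $\rho^1>\rho^2>\cdots\to0$. Each inner update is a convex combination of the base point and the subproblem solution. Each inner loop returns a limit point of its iterates that is a KKT point of the smoothed problem. The warm start multiplies this point by the largest factor in $[0,1]$ that makes it feasible for the next smoothed problem.

*Theorem 3: For every $\varepsilon>0$ there is $\vartheta\in(0,1)$ with the following property. For every sufficiently small $\rho_0>0$, there are a horizon, a single packet, and a nonempty open set of gains on which every cluster point $\mathbf p$ of the outer iterates of the standard ISCA satisfies*

$$R(\mathbf p)\le\Big(\frac{c_0}{2c_1}+\varepsilon\Big)R^\star ,$$

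*provided that the schedule has a term in $[\vartheta\rho_0,\rho_0]$. The largest gains are of order $1/\rho_0$.*

*Proof:* See Appendix E. ∎

Every schedule fixed in advance is covered, by taking $\rho_0$ to be one of its terms. Moreover, a single instance defeats all schedules with $\rho^1\ge\rho_0$ and $\rho^{\varsigma+1}\ge\vartheta\rho^\varsigma$, so a slower schedule is no remedy. For $K=1$ and $\gamma=0$, where $\eta\equiv1$, the constant is $1/2$. For the second row of Table I, it is below $0.14$. We do not claim that this constant is tight.

### B. Convergence

Theorem 2 of [1] states that (a) cluster points of global solutions of the smoothed problems are globally optimal, and (b) cluster points of the ISCA are stationary. At points of nonzero gradient, its proof takes stationarity to mean local optimality. None of the results above uses that theorem, which needs the following correction.

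*Proposition 2: Consider the exponential kernel as $\rho\to0$.*

*(a) If $\gamma\le\alpha+\beta$, every cluster point of global solutions of the smoothed problems solves (2). If $\gamma>\alpha+\beta$, there is an instance with $N=3$ on which every such cluster point is infeasible.*

*(b) For $K=1$ and $\gamma=0$, there is an instance with $N=2$ on which the standard ISCA converges to a point that has a feasible direction of strict ascent.*

*Proof:* See Appendix F. ∎

## VII. Conclusion

We have found the exact asymptotic worst-case ratio of the smoothing methods in Definition 1. At high gains it equals the shared circuit cost of a subchannel divided by its isolated cost. Thus, in the worst case and under Rayleigh fading with vanishing harvested power, these methods recover none of the savings from sharing slot and startup costs. The bounds concern this class of methods and are not statements of computational hardness. A better guarantee requires leaving the class, for example by letting the kernel differ between subchannels or by switching on whole bursts in one move.

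## Appendix

### A. Proof of Lemma 2

Let $r-1$ be the last index below $n$ whose constraint in (5) is tight at $\hat{\mathbf p}$, with $r=1$ if there is none. Then (7) gives $\sum_{m\ge r}\breve{\mathcal C}_m(\hat{\mathbf p})\le\delta M_r$. Put $\tau_m=T_{Q_m}(\hat P_m)\ge0$. Since $\breve{\mathcal C}_m\ge\hat P_m+\alpha\tau_m$, some slot $m\ge r$ contains a subchannel $j$ with $h_j\ge g$ and has $\hat P_m+\alpha\tau_m\le\delta$.

The derivative of the objective with respect to $p_j$ is at least $g/(1+g\delta)-\bar b\delta\ge g-(g^2+\bar b)\delta$. For any subchannel $i$ in a slot $n'\le\ell$,

$$\partial_iW_\ell=1+\beta\psi'(q_i)+\alpha\psi'(Q_{n'})+\gamma v_{n'}'(\hat P_{n'})+\gamma\mathbf 1_{\{\ell>n'\}}u_{n'+1}'(\hat P_{n'}),\tag{8}$$

and $\partial_iW_\ell=0$ for $\ell<n'$. By (A2), for every $\ell$,

$$\partial_jW_\ell\le1+\sigma(c_1+2\gamma\tau_m)\le(1+\sigma c_1)(1+2\delta/\alpha).$$

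To prove (a), move in the direction $t\mathbf e_j-\mathbf e_i$, where $0<t<\chi/(1+2\delta/\alpha)$. The constraints with $\ell<r$ are unaffected, those with $r\le\ell<n$ are slack, and $W_\ell$ has a negative directional derivative for $\ell\ge n$. The direction is therefore feasible, so the objective has a nonpositive derivative along it. Letting $t$ increase to its upper limit proves (a).

For (b), let $i$ lie in slot $n$ and let $Q_n=0$. Convexity and (A1) give $v_n'\ge\sigma(1-\psi(Q_{n-1}))$ and $u_{n+1}'\ge-\sigma\psi(Q_{n+1})$. Hence, for $\ell\ge n$,

$$\partial_iW_\ell\ge1+\sigma\big(c_1-\gamma\psi(Q_{n-1})-\gamma\psi(Q_{n+1})\big).$$

We may take $\chi=1$ in the first case and $\chi=1/\kappa$ in the second. Since $q_i=0$, part (a) shows that $\hat p_i>0$ would force $h_i\ge\chi\theta$. ∎

### B. Proof of Theorem 1

*1) The construction for (a):* Fix $\xi\in(0,1/4)$ and an integer $d\ge3$ with $(d-1)\alpha\ge\gamma$. Slots $1,\dots,B$ form the burst. They are followed by $M$ *frames* of $d$ slots each. One subchannel in the last slot of each frame is a *decoy*, and the other subchannels of the frame are *dead*. Choose the gains arbitrarily in the following ranges:

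- burst subchannels in $[(1-4\xi)G,(1-3\xi)G]$;
- decoys in $[(1-\xi)G,G]$;
- dead subchannels in $[0,\min\{F(G,c_1),G/(3\kappa)\}]$.

Let $p_0$ attain $F(G,c_0)$, and supply the single packet $E=\gamma+BK(c_0+p_0)$. Take $g=(1-\xi)G$, choose $\delta$ so that $\theta>(1-2\xi)G$ in (6), and set $M=\lceil E/\delta\rceil$. Then (7) holds for every slot, and $N=O(B)$.

By induction along a run, slots $1,\dots,B+1$ are never explored. Indeed, the first case of Lemma 2(b) applies to the burst, and the second applies to slot $B+1$.

Now let $\mathbf p$ be feasible with an idle burst. A frame whose decoy is used spends at least $c_1$ on its circuits. Its last slot pays at least $\alpha+\beta$, and either a startup occurs in the frame or the other $d-1$ slots are all active. A dead subchannel yields rate at most $F(G,c_1)p_i$. Thus the rate of each frame is at most $F(G,c_1)$ times its consumption, and $R(\mathbf p)\le F(G,c_1)E$.

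On the other hand, power $p_0$ throughout the burst is feasible. By concavity of the logarithm, it gives

$$R^\star\ge(1-4\xi)F(G,c_0)(E-\gamma).$$

Taking $\xi$ small and $B$ large proves (a).

*2) The run for (b):* Let $\bar{\mathbf p}$ be the optimal allocation without circuit costs, with no power on subchannels of zero gain. Take the exponential kernel, the majorant (4), $\mathbf q=\mathbf 0$, and $b=0$. Then

$$\sum_{n\le\ell}P_n\le W_\ell(\mathbf p)\le(1+3\sigma c_1)\sum_{n\le\ell}P_n .$$

By compactness and strict concavity, the solutions of (5) converge to $\bar{\mathbf p}$ on the subchannels of positive gain as $\sigma\to0$. One step with small $\sigma$ therefore explores every slot that $\bar{\mathbf p}$ uses. It remains to find a good feasible allocation within the support of $\bar{\mathbf p}$. We discard subchannels of zero gain from now on.

*3) A relaxation:* Let $F_i=F(h_i,c_1)$, attained at $p_i^*$, and put $x_i^*=c_1+p_i^*$. We use the concave envelope familiar from [3]–[5]:

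$$f_i(x)=\begin{cases}F_ix,&0\le x\le x_i^*,\\ \log(1+h_i(x-c_1)),&x\ge x_i^*.\end{cases}$$

It is continuously differentiable by Lemma 1. For $x\ge c_0$,

$$f_i(x)\ge\eta(h_i)\log(1+h_i(x-c_0)).\tag{9}$$

Up to $x_i^*$, this follows from (3). Beyond $x_i^*$, the derivative of the left side is at least that of the right side.

Let $\mathbf x\succeq\mathbf 0$ maximize $\sum_if_i(x_i)$ subject to $\sum_{n\le\ell}\sum_kx_{kn}\le\sum_{n\le\ell}E_n$ for all $\ell$. If $\mathbf p$ is feasible in (2), the vector with entries $p_i+c_0\mathcal H(p_i)$ satisfies these constraints. Hence (9) and Lemma 1 give $\sum_if_i(x_i)\ge\eta(G)R^\star$.

*4) The support of $\mathbf x$ lies in that of $\bar{\mathbf p}$:* The KKT conditions for $\mathbf x$ provide prices $\Lambda_1\ge\dots\ge\Lambda_{N+1}=0$, with $\Lambda_\ell>\Lambda_{\ell+1}$ only if constraint $\ell$ is tight. For $i$ in slot $n$, we have $f_i'(x_i)\le\Lambda_n$, with equality if $x_i>0$. Let $\bar\Lambda_n$ be the corresponding prices for $\bar{\mathbf p}$.

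Suppose that $x_i>0=\bar p_i$ for some $i$ in slot $n$. Then

$$\Lambda_n\le F_i<h_i\le\bar\Lambda_n.$$

Let $r$ be the first slot with $\Lambda_r=\Lambda_n$, and let $t$ be the last slot with $\bar\Lambda_t=\bar\Lambda_n$. The allocation $\mathbf x$ carries no energy into slot $r$, and $\bar{\mathbf p}$ carries none out of slot $t$. On $[r,t]$, therefore, $\mathbf x$ spends at most $\sum_{m=r}^tE_m$, while $\bar{\mathbf p}$ spends at least that amount.

However, consider any $j$ in these slots with $\bar p_j>0$. Then $h_j>h_j/(1+h_j\bar p_j)\ge\bar\Lambda_n\ge h_i$. It follows that $F_j>F_i\ge\Lambda_n\ge f_j'(x_j)$, so $x_j>x_j^*$ and

$$\frac{h_j}{1+h_j(x_j-c_1)}\le\Lambda_n<\frac{h_j}{1+h_j\bar p_j}.$$

Thus $x_j>\bar p_j$. Since also $x_i>\bar p_i$, the allocation $\mathbf x$ spends strictly more than $\bar{\mathbf p}$ on $[r,t]$, a contradiction.

*5) Rounding:* If $x_i\ge x_i^*$, use power $x_i-c_1$. Number the subchannels with $0<x_i<x_i^*$ as $1,\dots,J$ in time order. Their efficiencies equal the prices of their slots, so $F_1\ge\dots\ge F_J$. Put $F_{J+1}=0$.

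Keep a reserve, starting from $z_0=0$. If $z_{j-1}+x_j\ge x_j^*$, use subchannel $j$ with power $p_j^*$ and set $z_j=z_{j-1}+x_j-x_j^*$. Otherwise leave it unused and set $z_j=z_{j-1}+x_j$. The reserve is nonnegative, and each used subchannel adds at most $c_1$ of circuit cost. Hence the resulting allocation is feasible in (2).

Let $X(y)=c_1+\sqrt{2c_1/y}$, which is decreasing. At each step, either $z_j\le z_{j-1}$ or $z_j<x_j^*$. By Lemma 1 and induction, $z_j\le X(F_j)$. The rate lost in rounding is

$$\sum_jF_j(z_j-z_{j-1})=\sum_jz_j(F_j-F_{j+1})\le\int_0^{F(G,c_1)}X(y)\,dy=\Delta(G).$$

This proves (b). ∎

### C. Proof of Proposition 1

With a single packet, the smoothed problem has one energy constraint $\tilde W(\mathbf p)\le E$. For $i$ in slot $n$,

$$\partial_i\tilde W=1+\beta\psi'(p_i)+\psi'(P_n)\big(\alpha+\gamma[1-\psi(P_{n-1})-\psi(P_{n+1})]\big)\le1+\sigma c_1 .$$

At a KKT point, $h_i/(1+h_ip_i)\le\lambda\,\partial_i\tilde W$ for some $\lambda\ge0$, with equality if $p_i>0$. Some decoy has power at most $E/M\le\delta$, so $\lambda(1+\sigma c_1)\ge g/(1+g\delta)\ge\theta$.

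Suppose that $P_n\le\zeta\rho$ for all $n\le B+1$, with $\zeta$ small. In these slots, $\psi\le\zeta$ and $\psi'\ge(1-\zeta)\sigma$. Put $\chi=(1-\zeta)(1-2\gamma\zeta/\alpha)$. Then $\partial_i\tilde W$ is at least $\chi(1+\sigma c_1)$ in the burst and at least $\chi(1+\sigma c_1)/\kappa$ in slot $B+1$. A positive power would require $h_i\ge\chi\theta$ or $h_i\ge\chi\theta/\kappa$, respectively. Both are impossible for sufficiently small $\zeta$, independently of $\rho$. The remaining claims follow from $P_n\le E$ and continuity. ∎

### D. Proof of Theorem 2

Put $L=\log(1/w)$, $g=L-4\log L$, and $\delta=4/L^4$. Asymptotic notation in $w$ refers to $w\to0$. For small $w$, (6) gives $\theta\ge g-1$.

*1) The explored slots:* A slot contains a gain of at least $g$ with probability at least $e^{-g}=wL^4$. By the strong law, almost surely for all large $N$ and all $r\le(1-w^2)N$,

$$M_r\ge\tfrac12wL^4(N-r+1),\qquad\sum_{m=r}^NE_m\le2w(N-r+1).$$

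Hence (7) holds for all $n\le(1-w^2)N$. Call the later slots the *tail*.

A slot is a *seed* if its largest gain is at least $\theta$, and a *conductor* if its largest gain is at least $\theta/\kappa$. These events have probabilities $\pi_s=O(wL^4)$ and $\pi_c\le w^{1/(2\kappa)}$. For the next definition only, count every tail slot as both. Let $\mathcal S$ be the union of the maximal intervals of conductors in $[1,N]$ that contain a seed, and let

$$\mathcal X=\mathcal S\cup\{n:\ n-1\in\mathcal S,\ n+1\in\mathcal S\}.$$

Every run explores only slots in $\mathcal X$. To see this, suppose that the base point is supported in $\mathcal X$ and that $n\notin\mathcal X$. A neighbor of $n$ cannot lie in $\mathcal X\setminus\mathcal S$, since that would put $n$ in $\mathcal S$. At most one neighbor lies in $\mathcal S$. If one does, $n$ is not a conductor, and in any case $n$ is not a seed. Lemma 2(b) gives $\hat P_n=0$.

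*2) Counting exceptional slots:* A maximal interval of $\mathcal X$ has both ends in $\mathcal S$ and no two consecutive slots outside $\mathcal S$. Since $\pi_c<1/3$, the strong law shows that the interval containing the tail eventually has length at most $3w^2N$.

Any other maximal interval of length $\ell\ge2$ contains a seed and at least $\lfloor\ell/2\rfloor$ further conductors. The probability that a given slot lies in some interval with this property is at most

$$\sum_{\ell\ge2}\ell^22^\ell\pi_s\pi_c^{\lfloor\ell/2\rfloor}=O(\pi_s\pi_c)=O(w/L).$$

The probability that a slot is a seed whose second largest gain exceeds $5\log L$ is at most $K^2e^{-\theta}L^{-5}=O(w/L)$.

Call a slot of $\mathcal X$ *regular* if it has no neighbor in $\mathcal X$ and at most one gain above $5\log L$. Apply the ergodic theorem to a two-sided extension of the gain sequence. Almost surely for large $N$, all but $O(wN/L)$ slots of $\mathcal X$ are regular.

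*3) Upper bound on $R^{\rm sm}$:* In a feasible allocation supported in $\mathcal X$, each active regular slot pays at least $c_1$. So at most $E/c_1$ regular slots are active. On active slots, use

$$\log(1+hp)\le p+\log(1+\min\{h,2L\})+[h-2L]_+ .$$

The last term has mean $w^2$. Summing over the subchannels gives

$$\limsup_N\frac{R^{\rm sm}}N\le\frac w{c_1}\Big(\log(1+2L)+(K-1)\log(1+5\log L)\Big)+O(w)=(1+o(1))\frac{w\log L}{c_1}.\tag{10}$$

*4) Lower bound on $R^\star$:* Fix $m\ge2$ and divide time into blocks of $m$ slots. Using a whole block with power $1/m$ per subchannel costs at most $A=\gamma+mKc_0+K$. Define $t$ by $e^{-mKt}=(m-1)w/A$, and use the blocks in which all gains are at least $t$.

The long-run consumption per slot is at most $(1-1/m)w$. Hence, almost surely, all causality constraints hold after finitely many initial blocks are omitted. Since $t=L/(mK)+O(1)$ for fixed $m$,

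$$\liminf_N\frac{R^\star}N\ge\frac{(m-1)K}A\,w\log(1+t/m)=(1+o(1))\frac{(m-1)K}A\,w\log L .$$

The factor $(m-1)K/A$ tends to $1/c_0$ as $m\to\infty$. Choosing $m$ large and then $w$ small, and comparing with (10), proves the upper bound in the theorem.

Finally, the largest gain in the first $N$ slots is almost surely $O(\log N)$. Since $F(G,c_1)\le G$, Theorem 1(b) and Lemma 1 give $R^{\rm sm}\ge(c_0/c_1)R^\star-O(\log N)$. As $R^\star=\Omega(N)$, the lower bound follows. ∎

### E. Proof of Theorem 3

*1) The instance:* Choose the unit of energy so that $c_1=1$. Fix a large integer $J$ and constants $0.9\le s_0<s_1<s_2<1$. Choose $\zeta>0$ and then $\xi\in(0,1/4)$ so small that

$$s_1e^{-\zeta}>s_0,\qquad e^{\zeta s_2}\le(1-2\xi)(1+\zeta).\tag{11}$$

Set $\vartheta=s_1/s_2$ and $a=s_1\rho_0$. Then $\rho\in[\vartheta\rho_0,\rho_0]$ means $\sigma a\in[s_1,s_2]$. Below, $o(1)$ refers to $a\to0$ with $J,s_0,s_1,s_2,\zeta,\xi$ fixed.

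Use the construction of Appendix B with $G=1/a$ and with $g,\delta$ chosen as there, but with

$$E=J(1+s_0),\qquad B=\Big\lfloor\frac{E-\gamma-1}{Kc_0}\Big\rfloor,\qquad M=J+\lceil E/\delta\rceil .$$

Raise the gains of $J$ decoys, called *leaders*, into $[2/a,3/a]$. Call the other decoys *ordinary*. Take the dead gains in $[0,1/(2E)]$, and write $a_i=1/h_i$ for each decoy $i$.

For small $a$, all iterates are supported on decoys, by induction. Lemma 2(b) keeps every slot without a decoy idle, because $d\ge3$. A dead subchannel in a decoy slot receives no power either: moving power from it to the decoy raises the rate and increases no $W_\ell$.

On vectors supported on decoys, the smoothed consumption is $\sum_i(p_i+\psi(p_i))$. By (4), the convexified consumption is $\sum_i\Gamma_i(p_i)$, where

$$\Gamma_i(p)=p+T_{q_i}(p)+\gamma_i\big(T_{q_i}(p)-\psi(p)\big).$$

Here $\gamma_i=2\gamma$, except that $\gamma_i=\gamma$ in slot $N$. Put $\varphi(p)=1+\sigma e^{-\sigma p}$.

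*2) Ordinary decoys have power at most $\zeta a$ while $\sigma a\le s_2$:* Suppose that $i$ is an ordinary decoy in slot $n$, with $q_i\le\zeta a$ and $\hat p_i>q_i$. By (4) and (8), for $\ell\ge n$,

$$\partial_iW_\ell\ge\varphi(q_i)\ge e^{-\zeta s_2}(1+\sigma).$$

Lemma 2(a) and (11) give $a_i+\hat p_i\le e^{\zeta s_2}/\theta\le(1+\zeta)a$. Since $a_i\ge a$, we obtain $\hat p_i\le\zeta a$. Convex combinations, limits, and warm starts preserve the bound.

*3) The stage with $\sigma a\in[s_1,s_2]$:* Let $\mathbf p$ be the KKT point returned at this stage. Its multiplier $1/\mu$ is positive, so the energy constraint is tight. Every decoy satisfies $(a_i+p_i)\varphi(p_i)\ge\mu$, with equality if $p_i>0$.

If an ordinary decoy is used, then $\mu\ge a\sigma e^{-\zeta}\ge s_1e^{-\zeta}$. Otherwise the leaders consume $E$, so one of them has $p_i\ge s_0$. In both cases, $\mu\ge s_0$. Each leader has $\sigma a_i\le1/2$, and hence

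$$0.9\le(a_i+p_i)\varphi(p_i)\le a+p_i+\max_{y\ge0}\big(\tfrac12+y\big)e^{-y}=a+p_i+e^{-1/2}.$$

Thus every leader has $p_i\ge1/4$ for small $a$. Since $\sigma\ge s_1/a$ and $p_i\le E$, it follows that $\psi(p_i)=1-o(1)$, $\varphi(p_i)=1+o(1)$, and $p_i=\mu+o(1)$. The energy constraint now gives $\mu\le s_0+o(1)$. By (11), no ordinary decoy is used. Therefore $\mathbf p$ lies in the closed convex set

$$\mathcal K=\Big\{\mathbf p\text{ supported on the leaders}:\ \tfrac J2\le\sum_ip_i\le E,\ \ \max_ip_i\le2\min_ip_i\Big\},$$

where $i$ ranges over the leaders.

*4) Later iterates remain in $\mathcal K$:* Let $\mathbf q\in\mathcal K$ and $\sigma a\ge s_1$. Every leader has $q_i\ge1/4$. On $[1/4,E]$, we then have $\Gamma_i(p)=p+1+o(1)$ and $\Gamma_i'(p)=1+o(1)$, uniformly in $\mathbf q$ and $\sigma$.

Restrict the subproblem to the leaders, with powers in $[1/4,E]$. Up to a constant, its objective is $\sum_i\log(a_i+p_i)$, which tends uniformly to $\sum_i\log p_i$. Its solution therefore has all entries $s_0+o(1)$. This point is interior to the box, and its multiplier is $\lambda=1/s_0+o(1)$. For an ordinary decoy and small $a$,

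$$\lambda\Gamma_i'(0)=\lambda(1+\sigma)\ge\lambda s_1/a>1/a\ge h_i .$$

Extended by zeros, this solution satisfies the KKT conditions of the strictly concave subproblem on all decoys. So it equals $\hat{\mathbf p}$, and $\hat{\mathbf p}\in\mathcal K$.

A vector supported on the leaders with total power at most $Js_0$ is feasible for every $\rho$. Hence a warm start never reduces the total below $J/2$, and it also preserves $\mathcal K$.

*5) The ratio:* On $\mathcal K$, the rate is at most $J\log(1+3E/a)$. Spreading one unit of radiated energy evenly over the burst is feasible, so

$$R^\star\ge BK\log\Big(1+\frac{1-4\xi}{aBK}\Big).$$

The quotient of these bounds tends to $J/(BK)$ as $a\to0$, and $J/(BK)\to c_0/(1+s_0)$ as $J\to\infty$. Choose $s_0$ near $1$, then $J$ large, and then $a$ small. ∎

### F. Proof of Proposition 2

Let $c=\alpha+\beta$ and $z_i=\psi(p_i)$. For the exponential kernel, $\psi(P_n)=1-\prod_k(1-z_{kn})$. Each cumulative smoothed circuit cost is thus a polynomial in $\mathbf z$, and it equals the true cost at $z_i=\mathcal H(p_i)$. On the unit cube, its derivative with respect to any variable in the slots concerned is at least $\beta+\min\{0,\alpha-\gamma\}$.

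If $\gamma\le c$, these polynomials are nondecreasing. Since $\psi\le\mathcal H$, every feasible point of (2) is then feasible for every smoothed problem. Conversely, let smoothed-feasible points converge to $\mathbf p$ as $\rho\to0$. Along a subsequence, their vectors $\mathbf z$ converge to a limit with $z_i\ge\mathcal H(p_i)$, so $\mathbf p$ is feasible in (2). Continuity of $R$ proves the first claim in (a).

If $\gamma>c$, fix $0<t<\min\{c/2,(\gamma-c)/4\}$ and take

$$E_1=\gamma+c+t,\qquad E_2=c/2,\qquad E_3=c+\gamma/2+t .$$

Give the first subcarrier gain $h$ in slots 1 and 3, and set all other gains to zero. The powers $(t/2,\rho\log2,t/2)$ on that subcarrier are feasible for the smoothed problem when $\rho$ is small. Every cluster point of global solutions thus has rate at least $2\log(1+ht/2)$.

No feasible point of (2) uses both slots 1 and 3. An active second slot would require $\gamma+2c\le E_1+E_2$, and an idle one would require $2\gamma+2c\le E$. Both inequalities fail. Hence $R^\star\le\log(1+hE)$, which is less than $2\log(1+ht/2)$ for large $h$. This completes (a).

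For (b), take two equal positive gains and a single packet with $c<E<2c$. Subproblem solutions are unique, so by symmetry every iterate has the form $(p,p)$. Feasibility gives $\psi(p)\le E/(2c)<1$, and therefore $p=O(\rho)$. The iterates converge to $\mathbf 0$. However, $(t,0)$ is feasible for $0\le t\le E-c$, and the rate has a positive derivative in that direction. ∎
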